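# Edge Density Thresholds for Budgeted Data Caching in Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

***Abstract*—In budgeted edge data caching (BEDC), a vendor places a limited number of replicas on a network of edge servers, and a user benefits from a replica at most $r$ hops away. We determine how the network's edge density $d$, maximized over subgraphs, governs the achievable approximation ratio. First, let each user be covered by one server. For $r=1$ and $d=1$, we prove that the $\alpha$-BEDC algorithm of Xia et al. has worst-case ratio exactly $37/51$ for every $\alpha$. For every $r$, it beats $1-1/e$ if and only if $d<2r/(2r-1)$, and we find the exact slope of its ratio at this threshold. Next, let each user be covered by a bounded number of servers. We give a randomized polynomial-time algorithm that beats $1-1/e$ whenever $d<r/(r-1)$, which for $r=1$ means every fixed density. From this second threshold on, beating $1-1/e$ is $\mathcal{NP}$-hard. For fixed $r$ and a fixed coverage bound, the algorithm's margin has the optimal order under the Unique Games Conjecture.**

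***Keywords*—mobile edge computing, data caching, edge density, greedy algorithm, maximum coverage**

## I. Introduction

In mobile edge computing, an app vendor can shorten data retrieval by caching a popular item on servers near its users. Xia et al. [1] formulated the choice of these servers under a budget as the *budgeted edge data caching* (BEDC) problem. Their algorithm $\alpha$-BEDC completes the empty set and each best set of $\alpha$ servers greedily, and returns the best result. They proved the ratio $\frac{\alpha}{\alpha+1}(1-1/e)$. The classical greedy analysis [2], [3] improves this to $1-1/e$, which is optimal for general coverage problems unless $\mathcal P=\mathcal{NP}$ [4].

Edge server networks are sparse, however. The experiments in [1] vary the *edge density*, the number of links per server, from 1 to 3, with 1 as the default. This suggests a question: **at which edge densities can $1-1/e$ be beaten in the worst case, by $\alpha$-BEDC or by any efficient algorithm?** The two answers turn out to be different.

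Let $r$ be the number of hops over which data may be fetched, let $d\ge1$ bound the edge density of every subgraph, and put

$$\eta_\ell=1-\ell\,(1-1/d).\tag{1}$$

Thus $\eta_\ell>0$ exactly when $d<\ell/(\ell-1)$, and $\eta_1=1/d$. Our contributions are as follows.

- With one covering server per user, $r=1$ and $d=1$, the ratio of $\alpha$-BEDC is exactly $37/51\approx0.7255$, even on forests (Theorem 11).
- With one covering server per user, the ratio of $\alpha$-BEDC is $1-1/e$ when $\eta_{2r}\le0$. It is larger when $\eta_{2r}>0$, and equals $1-1/e+\eta_{2r}/(4e)+O_r(\eta_{2r}^2)$ (Theorem 8).
- With at most $c$ covering servers per user and $\eta_r>0$, a new randomized algorithm has expected ratio $1-1/e+\Omega_r(\eta_r/c)$ (Theorem 4). The threshold is optimal unless $\mathcal P=\mathcal{NP}$, and the dependence on $\eta_r$ is optimal under the Unique Games Conjecture (Theorem 2).

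Table I. Densities at which $1-1/e$ is beaten (one covering server per user)

| Hops $r$ | By $\alpha$-BEDC | In polynomial time |
|---|---|---|
| 1 | $d<2$ | every fixed $d$ |
| 2 | $d<4/3$ | $d<2$ |
| 3 | $d<6/5$ | $d<3/2$ |

Section II defines the problem and proves the hardness results. Section III presents the new algorithm. Section IV evaluates $\alpha$-BEDC in the worst case. Section V discusses related work, and Section VI concludes.

## II. Problem Formulation

### A. Problem Statement

The servers form a graph $G=(V,E)$, not necessarily connected. Each user $m$ is covered by a nonempty set $C_m\subseteq V$, and $c=\max_m|C_m|$ is the *overlap*. For an integer $r\ge1$ and a budget $B$, the goal is to choose $S\subseteq V$ with $|S|\le B$ maximizing the benefit

$$Z(S)=\sum_m\big(r+1-\operatorname{dist}(C_m,S)\big)^+,$$

where $x^+=\max\{x,0\}$. The latency threshold of [1] is $\mathcal D_T=r+1$, with default $r=1$.

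We split each user into *units* $(m,j)$, $0\le j\le r$. The *ball* of $(m,j)$ consists of the servers within $j$ hops of $C_m$. A unit is *served* if its ball meets $S$, so $Z(S)$ counts the served units.

The *density* $d(G)$ is the maximum of $|E(H)|/|V(H)|$ over nonempty subgraphs $H$. The maximum is needed because attaching a long path without users drives $|E|/|V|$ to 1 and leaves the optimum unchanged. We have $d(G)\le1$ exactly when each component has at most one cycle. This includes every connected network with $|E|=|V|$. Throughout, $r$ and a rational $d\ge1$ are fixed.

### B. Problem Hardness

**Lemma 1.** *Let $\delta\ge1$, $d(J)\le\delta$ and $\eta_\ell\le1/\delta$. Replacing every edge of $J$ by a path of length $\ell$ gives a graph of density at most $d$.*

*Proof:* Take a subgraph $H$ with more edges than vertices. Deleting vertices of degree at most one does not lower its edge-to-vertex ratio. We may therefore assume that $H$ is the subdivision of a subgraph of $J$ with $n$ vertices and $k\le\delta n$ edges. Then

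$$1-\frac{|V(H)|}{|E(H)|}=\frac{1-n/k}{\ell}\le\frac{1-\eta_\ell}{\ell}=1-\frac1d.\qquad\blacksquare$$

We use two results on Maximum Coverage, each valid for every $\varepsilon>0$. The ratio $1-1/e+\varepsilon$ is $\mathcal{NP}$-hard to achieve [4]. Under the Unique Games Conjecture (UGC), the ratio $1-(1-\frac1{f-1})^f+\varepsilon$ is $\mathcal{NP}$-hard when every element lies in exactly $f$ sets, for any fixed $f\ge3$ [5, Theorem 3.1]. A proof of the UGC has been announced [6], but we keep it as a hypothesis.

**Theorem 2.** *Consider BEDC with $c=1$ and $d(G)\le d$, and let $\varepsilon>0$. If $\eta_r\le0$, the ratio $1-1/e+\varepsilon$ is $\mathcal{NP}$-hard to achieve. If $0<\eta_r\le1/3$ and $f=\lfloor1/\eta_r\rfloor$, then under the UGC so is*

$$1-\Big(1-\frac1{f-1}\Big)^f+\varepsilon=1-\frac1e+O(\eta_r)+\varepsilon.$$

*Proof:* Given a coverage instance with budget $B$, make $n$ copies of every element. Form the incidence graph, replace its edges by paths of length $r$, and put one user at each element copy. If each element lies in at most $f$ sets, the incidence graph has density at most $f$. Lemma 1 therefore gives $d(G)\le d$ in both cases.

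A set vertex gives benefit 1 to each copy of its elements and nothing to other users. Any other vertex benefits at most one user. Hence $Z(S)$ equals $n$ times the coverage of the set vertices in $S$, up to an additive $B(r+1)$. Taking $n\ge B(r+1)/\varepsilon'$ preserves approximation ratios up to an arbitrarily small $\varepsilon'$. ■

## III. Strategy Formulation

### A. Optimization Model

The following linear program, with a variable $y_\mu$ for each unit $\mu$, bounds the optimal benefit from above:

$$\max\sum_\mu y_\mu\quad\text{s.t.}\quad y_\mu\le\sum_{v\in\operatorname{ball}(\mu)}x_v,\quad\sum_vx_v\le B,\quad 0\le x_v,y_\mu\le1.\tag{2}$$

Independent rounding yields $1-1/e$. To gain more, we make servers in a common ball negatively correlated. This requires the following description of short paths.

**Lemma 3.** *Let $d(G)\le d$, $\eta=\eta_r>0$, $K=(4r+1)^r$ and $K^+=3K^2/\eta$. In polynomial time one can find sets $A(v),A^+(v)\subseteq V$, of sizes at most $K$ and $K^+$, such that every $u$–$v$ path of length at most $r$ meets $A(u)\cap A^+(v)$ or $A^+(u)\cap A(v)$.*

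*Proof:* By Hall's theorem, each edge can be split as $p(u,v)+p(v,u)=1$, with $p\ge0$ and $\sum_vp(u,v)\le d$ for every $u$. A flow computation finds such a splitting.

Call the arc $(u,v)$ *weak* if $p(u,v)\ge d\eta/2$. For $r\ge2$, call it *strong* if $p(u,v)\ge\tau=1/(2r)$. A vertex has at most $2/\eta$ weak out-arcs. It has at most $4r$ strong ones, since $d<2$ when $r\ge2$.

Let $A(v)$ consist of the vertices reachable from $v$ by at most $r$ strong arcs. Define $A^+(v)$ likewise, allowing one of the arcs to be weak instead. The size bounds follow. If $r=1$, then $d\eta=1$, so every edge is weak in some direction and we are done.

Let $r\ge2$. On a path $u=v_0,\dots,v_\ell=v$, put $p_i=p(v_{i-1},v_i)$ and $\delta=d-1$. The constraint at $v_i$ gives $p_{i+1}\le p_i+\delta$, and (1) gives $(r-1)\delta=1-d\eta<1$.

Suppose there are no $i<j$ with $p_i<\tau$ and $p_j>1-\tau$. Let $z=v_{i-1}$ for the first $i$ with $p_i<\tau$, or $z=v$ if there is none. All arcs of the path directed toward $z$ are strong, so $z\in A(u)\cap A(v)$.

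Otherwise $(j-i)\delta>1-1/r$, so $j-i>r-2$. Thus $i=1$ and $j=\ell=r$. For $1<k<r$,

$$\tau\le p_r-(r-2)\delta\le p_k\le p_1+(r-2)\delta\le1-\tau.$$

Moreover $p_1+(1-p_r)\ge1-(r-1)\delta=d\eta$. If $p_1\ge d\eta/2$, then $v\in A^+(u)\cap A(v)$. If not, then $1-p_r\ge d\eta/2$ and $u\in A(u)\cap A^+(v)$. ■

### B. Approximation Algorithm

For $z\in V$ and $0\le t\le r$, define a *wide bundle* $\{v:z\in A^+(v),\ \operatorname{dist}(z,v)\le t\}$. Define a *narrow bundle* in the same way with $A$ in place of $A^+$. Give a bundle $\beta$ the probability $p_\beta=1/(4(r+1)K^+)$ if it is wide, and $p_\beta=1/(4(r+1)K)$ if it is narrow.

**Algorithm 1: LP-BEDC**

1. Solve (2).
2. Activate each bundle $\beta$ independently with probability $p_\beta$. A server lying in exactly one active bundle joins that bundle's *group*.
3. Give each server $v$ its own interval of length $x_v$ in $[0,B)$, placing the servers of each group consecutively.
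4. Draw an independent uniform point from each $[k-1,k)$, $1\le k\le B$. Return the servers whose intervals are hit.

**Theorem 4.** *If $d(G)\le d$ and $\eta_r>0$, then LP-BEDC runs in polynomial time and has expected benefit at least $1-1/e+\Omega_r(\eta_r/c)$ times the value of (2).*

*Proof:* The algorithm solves two linear programs and handles $2(r+1)|V|$ bundles, so it is polynomial. The probabilities of the bundles containing any one server sum to at most $1/2$.

Fix a unit $(m,j)$ with LP value $y$. For $u\in C_m$ and $\operatorname{dist}(u,z)\le j$, consider the bundles with center $z$ and radius $j-\operatorname{dist}(u,z)$. Take the wide one if $z\in A(u)$ and the narrow one if $z\in A^+(u)$. These bundles lie inside the unit's ball. By Lemma 3, applied to shortest paths, they cover it. At most $cK$ are wide and at most $cK^+$ are narrow, so over these bundles

$$\sum_\beta1/p_\beta\le L:=8c(r+1)KK^+=O_r(c/\eta_r).$$

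Choose masses $0\le x'_v\le x_v$ on the ball with total $y$, and assign each server of the ball to one of these bundles containing it. Let $M_\beta$ be the mass assigned to $\beta$, and $M'_\beta$ the part of it that joins the group of $\beta$. Conditioned on $\beta$ being active, $M'_\beta$ has mean at least $M_\beta/2$. By Jensen's inequality and Cauchy–Schwarz,

$$\mathbb E\sum_\beta(M'_\beta)^2\ge\frac14\sum_\beta p_\beta M_\beta^2\ge\frac{y^2}{4L}.$$

Now fix the groups. Within the intervals of the ball's servers, choose a set $U$ of measure $y$ that contains an interval of length $M'_\beta$ inside each group $\beta$. Let $t_k$ be the measure of $U\cap[k-1,k)$ and put $Q=\sum t_k^2\le1$. Each chosen interval meets at most two cells $[k-1,k)$, so $Q\ge\frac12\sum(M'_\beta)^2$. The unit is served with probability at least

$$1-\prod_k(1-t_k)\ge1-e^{-y-Q/2}\ge\Big(1-\frac1e\Big)y+\frac{y(1-y)+Q}{7}.$$

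The last step uses $1-e^{-y}\ge(1-1/e)y+y(1-y)/(2e)$ and $e^{-y}(1-e^{-Q/2})\ge Q/7$. Both hold for $y,Q\in[0,1]$ by concavity.

Since $\mathbb EQ\ge y^2/(8L)$, the unit is served with probability at least $(1-1/e+\frac1{56L})y$. Summing over units proves the theorem. ■

The hidden constant is small and has not been optimized. For $r=1$ and fixed $c$, Theorems 2 and 4 show that the best ratio is $1-1/e+\Theta(1/d)$ under the UGC.

## IV. Worst-Case Evaluation of α-BEDC

### A. Evaluation Settings

**Throughout this section $c=1$**, as happens once users have been allocated to servers. Some such restriction is necessary. With $c=2$ and no links at all, BEDC contains maximum vertex coverage, where greedy is no better than $1-1/e$ [7, Lemma 5.1].

Let $w_u$ be the number of users at server $u$, and merge their units into units $(u,j)$ of weight $w_u$. Scaling allows rational weights. Let $\rho_\alpha(r,d)$ be the infimum of the ratio of $\alpha$-BEDC over instances with $d(G)\le d$. All bounds below hold for every tie-breaking rule.

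*1) Removing the parameter $\alpha$:* The algorithm is optimal when $B\le\alpha$, and otherwise one of its candidates is a plain greedy run. So guarantees for greedy apply to it. Bad examples transfer as well.

**Lemma 5.** *Suppose that all greedy runs on an instance with $d(G)\le d$ have the same first $B$ gains, with sum $z$. Then $\rho_\alpha(r,d)\le z/OPT$ for every $\alpha$.*

*Proof:* Take $n$ disjoint copies and budget $nB+\alpha$. Add $\alpha$ isolated servers, each with a fixed benefit larger than that of any other server. They form the unique best $\alpha$-set and are also the first $\alpha$ greedy choices. Every candidate is therefore a greedy run, with benefit $nz+O(1)$. The optimum is at least $n\cdot OPT$. Let $n\to\infty$. ■

*2) Contacts:* Let $S$ be a greedy solution and $O$ an optimal one. Let $\lambda_g$ be the gain of $g\in S$ when it is chosen. If greedy runs out of positive gains, it is optimal. Otherwise $|S|=B$, and we scale the weights so that the last gain is 1. Then all $\lambda_g\ge1$, and no server has gain above 1 at the end.

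Let $o(u)$ be the server of $O$ nearest to $u$, with ties broken by a fixed order. It *owns* the unit $(u,j)$ if $\operatorname{dist}(u,o(u))\le j$. Let $g(u,j)$ be the first greedy server in the ball of $(u,j)$, if there is one. A pair $(g,o)$ is a *contact*, with *witness* $u$, if for some $j$ we have $g=g(u,j)$ and $o$ owns $(u,j)$.

The *residual* of $o$ at a given time is the larger of 1 and the weight of its unserved units. Every residual ends at 1. For a contact $(g,o)$, let $a$ and $b$ be the residuals of $o$ just before and just after $g$ is chosen. Let $W_g$ be the sum of $a-b$ over the contacts of $g$. The greedy rule gives

$$1\le b\le a\le\lambda_g,\qquad W_g\le\lambda_g.\tag{3}$$

The initial residuals sum to $|O|+\sum_gW_g$, so

$$Z(S)=B+\sum_g(\lambda_g-1),\qquad Z(O)\le|O|+\sum_gW_g.\tag{4}$$

### B. The Density Threshold

Write $\gamma(x)=1-(1-1/x)^x$. This function exceeds $1-1/e$ for $x>1$ and equals $1-\frac1e+\frac1{2ex}+O(x^{-2})$.

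**Lemma 6.** *If there are at most $FB$ contacts, with $F>0$, then $Z(S)\ge\gamma(F+1)Z(O)$.*

*Proof:* Put $Y=B+\sum W_g\ge Z(O)$. By (3) and (4),

$$Y-Z(S)=\sum_g(W_g-\lambda_g+1)\le\sum_g\frac{W_g}{\lambda_g}\le\sum_{\text{contacts}}\Big(1-\frac ba\Big).$$

The product of all ratios $a/b$ telescopes to the product of the initial residuals, which is at most $(Y/B)^B$ by AM–GM. Pad the ratios $b/a$ with ones to total weight $FB$, and put $y=(B/Y)^{1/F}$. By AM–GM again, the last sum is at most $FB(1-y)$. Hence

$$1-\frac{Z(S)}Y\le Fy^F(1-y)\le\Big(\frac F{F+1}\Big)^{F+1}.\qquad\blacksquare$$

**Lemma 7.** *If $d(G)\le d$ and $\eta=\eta_{2r}>0$, there are at most $(2/\eta+8r^3-1)B$ contacts.*

*Proof:* For $X\subseteq V$, put $\pi(X)=|X|-|E(G[X])|/d\ge0$. An *ear* of $X$ is a path with distinct ends in $X$ and nonempty interior outside $X$. Adding an ear of length $\ell$ to $X$ lowers $\pi$ by at least $\eta_\ell$.

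Start from $X=S\cup O$, where $\pi\le2B$, and add ears of length below $2r$ until none remains. We have $\eta_{2r-1}=\eta+(1-\eta)/(2r)\ge1/(2r)$, so at most $4rB$ ears are added. The final set satisfies $|X|\le2B+4rB(2r-2)=2B(2r-1)^2$.

Take a contact $(g,o)$ arising from a unit $(u,j)$. Let $x$ and $x'$ be the first vertices of $X$ on shortest paths from $u$ to $g$ and to $o$. Then $g=g(x,j-\operatorname{dist}(u,x))$ and $o=o(x')$. If $x=x'$, the contact is determined by $x$ and a radius. This accounts for at most $(r+1)|X|\le(8r^3-1)B$ contacts.

If $x\ne x'$, the two initial segments contain an ear. No ear is shorter than $2r$, so the segments form a $g$–$o$ ear of length exactly $2r$ with midpoint $u$. Fix one such ear for each remaining contact.

Their midpoints are distinct, since $u$ determines $(g(u,r),o(u))$. Nor can the midpoint $u$ of one ear lie elsewhere on another. In that case $u$ would reach some vertex of $X$ in fewer than $r$ steps through vertices outside $X$. That vertex differs from $g$ or from $o$, which would give an ear shorter than $2r$.

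Process these ears in turn. From each, add the subpath through its midpoint that is an ear of the current set. Each step lowers $\pi$ by at least $\eta$, so there are at most $2B/\eta$ steps. ■

**Theorem 8.** *Let $c=1$ and $\eta=\eta_{2r}$. If $\eta\le0$, then $\rho_\alpha(r,d)=1-1/e$. If $\eta>0$, then*

$$\rho_\alpha(r,d)\ge\gamma(2/\eta+8r^3),$$

*and $\rho_\alpha(r,d)\le\gamma(\lfloor2/\eta\rfloor)$ provided $2/\eta\ge4(r+1)$. In particular, as $\eta\to0^+$,*

$$\rho_\alpha(r,d)=1-\frac1e+\frac{\eta}{4e}+O_r(\eta^2).$$

*Proof:* The lower bounds follow from Lemmas 6 and 7, using the trivial bound of $B^2$ contacts when $\eta\le0$.

For the upper bounds we embed the classical greedy example [2]. Let $q\ge4(r+1)$ be an integer with $\eta\le2/q$. Take $K_{q,q}$ with sides $\{g_i\}$ and $\{o_k\}$, and replace its edges by paths of length $2r$. By Lemma 1, the density is at most $d$.

Put $\theta=1-1/q$. Place weight $\theta^{i-1}/q$ at the midpoint of each path from $g_i$, weight $\theta^q/(r+1)$ at each $o_k$, and a small weight $\varepsilon>0$ at each $g_i$. Since $\theta^q\ge1/4$, no midpoint is heavier than an $o_k$.

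Suppose $g_1,\dots,g_{i-1}$ have been chosen. Then $g_i$ gains $\theta^{i-1}+(r+1)\varepsilon$, later $g$'s gain less, and each $o_k$ gains $\theta^{i-1}$. An interior vertex reaches only its own midpoint and the ends of its path. Its gain is at most $\theta^q+r\varepsilon$, plus the weight of that midpoint if it is still unserved. This is at most $\theta^{i-1}+r\varepsilon$.

With $B=q$, greedy therefore chooses all the $g_i$ and obtains $q\gamma(q)+O(\varepsilon)$. The $o_k$ give benefit $q$. Apply Lemma 5 and let $\varepsilon\to0$. When $\eta\le0$, also let $q\to\infty$. ■

### C. One Hop at Density One

Now let $r=d=1$. Call a contact $(g,o)$ with $g\ne o$ *doubled* if it has two witnesses other than $g$. The *contact graph* is the bipartite multigraph on disjoint copies of $S$ and $O$ with two edges for each doubled contact and one for each other contact.

**Lemma 9.** *Each component of the contact graph has at most one cycle.*

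*Proof:* The sets $Q_o=\{u:o\text{ owns }(u,1)\}$ are disjoint, and each spans a star centered at $o$. Contract each star to a node $o$, keeping loops and parallel edges. For each $g\in S$, add a node $g^*$ joined by a *stem* to the node containing $g$. For each uncontracted edge $gu$ with $g=g(u,1)$, move its $g$-end to $g^*$.

No edge is moved at both ends, since each end would have to precede the other in the greedy order. Contracting the stems undoes the moves. So each component of the new graph still has at most one cycle.

Consider a contact $(g,o)$. If $g=o$ or $g$ is a witness, then $g\in Q_o$ and the stem joins $g^*$ to $o$. Suppose $g\ne o$ and $u\ne g$ is a witness. Either the edge $gu$ now joins $g^*$ to $o$, or it was contracted. In the latter case $u=o$ and the stem joins $g^*$ to $o$. Distinct witnesses $u$ thus give distinct edges, so the contact graph is a subgraph of the new graph. ■

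The proof of the exact ratio uses two potentials on $[1,\infty)$:

$$\phi(x)=\max\{25-16x,\ 4-2x,\ 0\},\qquad\psi(x)=\min\{\max\{8x-22,\ 10x-25\},\ -5\}.$$

At $x=1,\frac32,2$, the values of $\phi$ are $9,1,0$ and those of $\psi$ are $-14,-10,-5$. Both are linear between these points and constant afterwards. The function $\phi$ is convex and nonincreasing. The function $\psi$ is nondecreasing, and convex on $[1,2]$. Their sum is

$$\chi(x)=\phi(x)+\psi(x)=\min\{8|x-\tfrac32|-9,\ -5\}\in[-9,-5].$$

**Lemma 10.** *Let $\lambda\ge1$, and take $n\ge0$ pairs with $1\le b_i\le a_i\le\lambda$ and $s=\lambda-\sum(a_i-b_i)\ge0$. Put*

$$\Delta=\sum_i(a_i-b_i-1)^+,\qquad T=51-14\lambda-37s+\sum_i\big(\phi(a_i)+\psi(b_i)\big).$$

*Let $\chi^*$ be either $0$ or $\chi(x)$, where $x$ is one of the $a_i$ or $b_i$. Then:*

*(a) if $s\ge1$, then $T\le\chi^*-14(\lambda-1)$;*

*(b) $T\le0$;*

*(c) $T\le\chi^*+7(\Delta-s)^+$.*

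*Proof:* Monotonicity gives $\phi(a_i)+\psi(b_i)\le\min\{\chi(a_i),\chi(b_i)\}<0$, which proves (a). If $n\le1$, then $s\ge1$ and all three claims follow. So let $t=n-1\ge1$. Given (b), it suffices to prove (c) for $\chi^*=\chi(x)$.

*Case 1: $\lambda\le2$.* We show that $T\le\chi(x)$, and in particular $T\le-5$.

Let $n=2$ and put $h(a)=\frac{23}2(a-1)+\phi(a)-14$. From $\psi(b)\le10b-24$ and $\lambda\ge(a_0+a_1)/2$ we get

$$T\le\sum_{i=0}^1\big(h(a_i)-27(b_i-1)\big).$$

Checking $a=1,\frac32,2$ shows that $h(a)\le-\frac52$ and $h(a)-\frac52\le\chi(a)$ on $[1,2]$. Hence $T\le\chi(a_i)$, and also $T\le-5-27(b_i-1)\le\chi(b_i)$.

For $n\ge3$ we show by induction that $T\le-9$. The function $T$ is convex on the polytope of admissible $(a,b,\lambda)$ with $\lambda\le2$, so it suffices to check the vertices. There are three possibilities.

- Some $a_i=b_i$. Removing this pair leaves a value at most $-5$, so $T\le-5+\chi(a_i)\le-10$.
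- $\lambda=2$. Convexity gives $\phi(a)+\psi(b)\le-5-9(a-b)$, so $T\le5-28s-5n\le-10$.
- All the other $2n+1$ constraints are tight, that is, $b_i=1$, $a_i=\lambda$ and $s=0$. Then $\lambda=1+1/t$ and $T=16-5t-30/t$. This is at most $-9$ because $(t-2)(t-3)\ge0$.

*Case 2: $\lambda>2$.* Index the pairs by $0,\dots,t$ so that $x\in\{a_0,b_0\}$. Put $y_i=\lambda-(a_i-b_i)\ge b_i$, so that $s=\sum y_i-t\lambda$. For $1\le b\le b+z\le2$, convexity gives

$$\psi(b+z)-\psi(b)\ge\max\{8z,10z-1\}\ge\phi(2-z).\tag{5}$$

We claim that

$$\phi(a_i)+\psi(b_i)\le\psi(y_i),\qquad\phi(a_0)+\psi(b_0)-\chi(x)\le-\phi(y_0).\tag{6}$$

The first inequality follows from monotonicity if $a_i\ge2$, and from (5) with $z=2-a_i$ otherwise. For the second there are three situations.

- If $x=b_0$, convexity gives $\phi(b_0)-\phi(a_0)\ge\phi(y_0)-\phi(\lambda)=\phi(y_0)$.
- If $x=a_0\le2$, apply (5) with $b=b_0$ and $z=a_0-b_0$.
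- If $x=a_0>2$, then $\psi(a_0)-\psi(b_0)=-5-\psi(b_0)\ge\phi(b_0)\ge\phi(y_0)$.

We also use the bound

$$\psi(y)-\kappa y\le-5-2\kappa\qquad(0\le\kappa\le8).\tag{7}$$

By (6), $T\le51+\sum_{i=0}^t(\psi(y_i)-14y_i/t)$. For $t=1$ this is at most $51-2\cdot28<0$. For $t\ge2$, (7) bounds it by $18-5t-28/t<0$. This proves (b).

By (6), claim (c) follows once we show that $R\le\phi(y_0)$, where

$$R=51-14\lambda-30s-7\sum_{i=0}^t(\lambda-y_i-1)^++\sum_{i=1}^t\psi(y_i).$$

Fix the $y_i$ and raise $\lambda$ until $s=0$. This increases $R$ at rate at least $-14+30t-7(t+1)>0$. So we may assume $\lambda=\sum y_i/t$. Note that $\phi$ dominates every line through $(\frac32,1)$ with slope in $[-16,-2]$.

- If $t=1$, then $R=65-21y_0-21y_1+\psi(y_1)\le30-21y_0\le25-16y_0$.
- If $t=2$ and $y_1,y_2\ge\frac32$, bound the penalty $7\sum(\lambda-y_i-1)^+$ below by $6(\lambda-y_0-1)$. With $\psi(y_i)\le10y_i-25$, this gives $R\le7-4y_0$.
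- If $t=2$ and, say, $y_1<\frac32$, drop the penalty. Since $\psi(y_1)-7y_1\le-\frac{41}2$ and $\psi(y_2)-7y_2\le-19$, we get $R\le\frac{23}2-7y_0$.
- If $t\ge3$, drop the penalty and use (7) to get $R\le23-5t-14y_0/t$. This equals $8-\frac{14}3y_0$ for $t=3$ and is negative for $t\ge4$.

In every case $R\le\phi(y_0)$. ■

**Theorem 11.** *Let $c=1$. For every $\alpha$, $\rho_\alpha(1,1)=37/51$. The value is the same when $G$ is restricted to forests.*

*Proof:* *Lower bound.* Apply Lemma 10 to the contacts of each $g\in S$, obtaining $s_g=\lambda_g-W_g$, $\Delta_g$ and $T_g$.

For each $o$, list its contacts in greedy order. Join consecutive greedy servers in the list by an edge, labeled with the residual $x$ of $o$ between them. Also add a loop at $g$ for each doubled contact $(g,o)$. This replaces stars of the contact graph by paths, and second parallel edges by loops. By Lemma 9, each component again has at most one cycle. Its edges can therefore be assigned injectively to endpoints.

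Put $\chi_g=\chi(x)$ if $g$ receives an edge labeled $x$, and $\chi_g=0$ otherwise. A server with a doubled contact receives its loop, so it has $\chi_g=0$.

Suppose $o$ has $k\ge1$ contacts and successive residuals $x_0,\dots,x_k=1$. Summing $\phi(a)+\psi(b)$ over these contacts gives $\phi(x_0)+\sum_{0<i<k}\chi(x_i)-14$. Since $\phi\ge0$, (4) yields

$$37Z(O)-51Z(S)\le-14|O|+\sum_g\big(51-14\lambda_g-37s_g\big)\le\sum_g(T_g-\chi_g).\tag{8}$$

Next, every $u\in S$ satisfies

$$s_u\ge\min\{w_u,1\}.\tag{9}$$

Indeed, if $u\notin O$, the unit $(u,0)$ counts in $\lambda_u$ but is unowned. If $u\in O$, choosing $u$ serves all its remaining owned weight $P\ge w_u$, while its residual drops by only $(P-1)^+$. This also shows that $s_u\ge1$ whenever the contact $(u,u)$ has $a>b$.

Let $S_1=\{u\in S:s_u\ge1\}$, and consider $g\in S\setminus S_1$ with $\chi_g\ne0$. Each of its contacts with $a>b$ has $o\ne g$. Such a contact consists of units $(u,1)$ and has at most one witness other than $g$. The server $g$ itself witnesses at most one of these contacts, and $w_g\le s_g$ by (9). Hence

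$$(\Delta_g-s_g)^+\le\sum_{u:\,g(u,1)=g}(w_u-1)^+.$$

If $w_u>1$, then $u\in S$, since otherwise its final gain would exceed 1. Moreover $u\in S_1$ by (9), and $\lambda_u\ge w_u$.

Apply Lemma 10(a) on $S_1$. Outside $S_1$, apply (b) where $\chi_g=0$ and (c) elsewhere. This gives

$$\sum_g(T_g-\chi_g)\le(-14+7)\sum_{u\in S_1}(\lambda_u-1)\le0.$$

By (8), $Z(S)\ge\frac{37}{51}Z(O)$.

*Upper bound.* Take eleven *targets*: $o_1,o_2,o_3$ and $p_k,p'_k$ for $1\le k\le4$. Attach to each target two pendant servers with one user each. Add the seven *decoys* of Table II. Join each decoy to each listed target through a separate relay server, which holds the indicated number of users.

Table II. A tight instance

| Decoy | Targets (users on the relay) | Gain |
|---|---|---|
| $g_1$ | $o_1\,(2),\ o_2\,(2),\ p_1\,(1)$ | 5 |
| $g_2$ | $o_3\,(2),\ p_2\,(1),\ p_3\,(1),\ p_4\,(1)$ | 5 |
| $h_k$, $1\le k\le4$ | $p_k\,(2),\ p'_k\,(2)$ | 4 each |
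| $g_3$ | $o_1\,(1),\ o_2\,(1),\ o_3\,(1)$ | 3 |

The network is connected and has one cycle, which passes through $g_1,o_1,g_3,o_2$. It has 51 users. With $B=11$, the targets give benefit 51.

Suppose the decoys are chosen in table order. While the best remaining decoy gains 5, 4 or 3, no target gains more than that. A relay gains at most 4, and at most 2 once all the $h_k$ are chosen. A pendant server gains at most 2. An extra pendant server of weight $\varepsilon$ at each decoy resolves all ties in favor of the decoys.

After the decoys, the next four gains equal 2. Greedy thus obtains $29+8+7\varepsilon=37+7\varepsilon$, and Lemma 5 applies.

For forests, take $n$ copies. Reconnect the $o_2$-relay of $g_1$ in copy $i$ to $o_2$ in copy $i+1$, and delete the last $g_1$ with its relays. With $B=11n$, the same analysis gives benefit $(37+7\varepsilon)n+O(1)$ against at least $51n-O(1)$. The construction in Lemma 5 preserves forests. ■

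## V. Related Work

BEDC, $\alpha$-BEDC and the use of edge density as an experimental parameter come from [1]. The problem is a case of the facility location model of Cornuéjols, Fisher and Nemhauser [2]. On trees with one covering server per user it can be solved exactly by dynamic programming [8]. Theorem 11 therefore describes the greedy rule and is not a hardness result.

The closest analysis of greedy is that of Badanidiyuru, Kleinberg and Lee [7]. They obtain $\gamma(k)$ when the part of each chosen set inside an optimal solution is covered by $k$ optimal sets. That parameter is unbounded even on trees, whereas Lemma 6 needs only an average bound. Balkanski, Chatzitheodorou and Sentenac [9] show that greedy beats $1-1/e$ in expectation on a model of random set systems. Our bounds hold in the worst case.

Other algorithms beat $1-1/e$ under bounded element frequency [10] or a planar exchange property [11]. Bhore, Chan and Manurangsi [12] obtain a margin $\Omega(1/C^2)$ when every $n$ sets have at most $Cn$ distinct depth-two cells. Between our two thresholds, subdivided complete graphs are admissible and have quadratically many such cells. Theorem 4 covers this range, where their condition fails.

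Several of our tools have precedents in sparse graph theory. Bansal and Umboh [13] use bounded-degree orientations to round the dominating set LP. Dvořák [14] extends this to distance-$r$ domination through augmentations, of which the sets in Lemma 3 are a variant. The ear closure in Lemma 7 resembles the closure lemma of Drange et al. [15]. The reduction in Theorem 2 is the standard subdivided incidence construction, with its hardness supplied by [4], [5].

## VI. Conclusion

We showed that the approximability of BEDC has two density thresholds. With one covering server per user, $\alpha$-BEDC loses its advantage over $1-1/e$ at $2r/(2r-1)$, and its ratio for one hop at density one is exactly $37/51$. With bounded overlap, LP rounding keeps an advantage at every density below $r/(r-1)$, where improving on $1-1/e$ becomes $\mathcal{NP}$-hard.

The exact ratio of $\alpha$-BEDC at the other densities below its threshold, and on trees for $r\ge2$, remains open. So does the leading constant of the best polynomial-time margin.
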